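\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{de}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\QED}{\hfill$\Box$}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\title{Strong Security of Nonlinear Ramp Secret Sharing Schemes\\
with General Access Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ramp secret sharing (SS) scheme is known to be convertible into a strong
ramp SS scheme with the same coding rates if it is partially decryptable or
linear over a large field. This paper treats general nonlinear schemes. We
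allow a larger secret alphabet, not necessarily a field, and an arbitrarily
small increase of the coding rates. First, a conversion exists whenever each
set of shares learns some function of the secret and nothing else. This gives
strong schemes with rates that no partially decryptable or linear scheme can
approach. Second, every ramp SS scheme can be given the exact independence
property of strong schemes, with error-free decryption, if intermediate sets may
learn slightly less than their prescribed amounts. Third, this proviso cannot be
removed: an access structure on four shares has a ramp SS scheme with all rates
$1/2$, while every strong scheme for it has a rate of at least $33/64$.
\end{abstract}

\section{Introduction}
In a secret sharing (SS) scheme \cite{Sha,Bla}, a dealer distributes $n$ shares
so that prescribed sets of shares recover a secret and the other sets learn
nothing. \emph{Ramp} SS schemes \cite{BM,Yam} shorten the shares by admitting
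intermediate sets. The secret has $L$ components, and a set of level $\ell$
obtains the fraction $\ell/L$ of its entropy. Every monotone assignment of levels
can be realized \cite{KOSOT}. Efficiency is measured by the \emph{coding rates},
the entropies of the shares divided by that of the secret.

The level of a set says how much it learns, but not what it learns. Yamamoto
\cite{Yam} therefore called a scheme \emph{strong} if any $L-\ell$ components
are jointly independent of any set of level $\ell$. The basic question is whether
this property costs anything in coding rates. Iwamoto and Yamamoto \cite{IY}
proved that it is free for \emph{partially decryptable} (PD) schemes, in which
each set learns some of the components. Eriguchi and Kunihiro \cite{EK} proved
the same for all linear schemes over large fields, and Eriguchi, Kunihiro and
Nuida \cite{EKN} gave explicit and deterministic transformations. As far as we
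know, these are the most general conversions available. All of them multiply the
secret by a matrix, and they need the leaked information to be linear in the
secret.

Without linearity, secure multiplex coding \cite{KYO,HM} makes the leakage about
groups of components tend to zero, but does not make it equal to zero. For SS
schemes without intermediate sets, exact privacy has recently been obtained from
approximate entropy conditions by Kapre \cite{Kap} and, as reported there, by
Peng \cite{Peng}. Those results protect a single secret. A strong ramp SS scheme
must protect overlapping groups of components, and must also leak exactly the
prescribed amounts.

In this paper, we study the conversion of nonlinear schemes. In Section 2, we
define \emph{functionally decryptable} (FD) schemes, in which each set learns an
arbitrary function of the secret and nothing else. They include all PD and all
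linear schemes. In Section 3, we convert every FD scheme into a strong scheme,
and we show that this can beat all PD and linear schemes. In Section 4, we
convert an \emph{arbitrary} ramp SS scheme, on the condition that intermediate
sets may learn slightly less than prescribed. Both conversions enlarge the secret
alphabet and may increase the rates by an arbitrarily small $\eps$. Finally, we
show that the condition cannot be dropped: for one access structure, strong
schemes have a strictly worse optimal rate than weak ones.

\section{Background and Preliminaries}
Write $[n]=\{1,\ldots,n\}$. All random variables have finite ranges. The secret
$S=(S_1,\ldots,S_L)$ is uniform on $[q]^L$, where $q\ge2$ need not be a prime
power, and the shares are $V_1,\ldots,V_n$. We write $V_A=(V_i)_{i\in A}$ and
$S_J=(S_j)_{j\in J}$. For a map $t$, the map $t^N$ applies $t$ to each entry of an
$N$-tuple. A \emph{fiber} of $t$ is a nonempty preimage of a point.

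An \emph{access structure} $\Gamma_L=\{\cA_0,\ldots,\cA_L\}$ divides the subsets
of $[n]$ into disjoint families, some of which may be empty. We put
$\ell(A)=\ell$ for $A\in\cA_\ell$. We assume that $\ell(\cdot)$ is monotone,
$\ell(\emptyset)=0$ and $\ell([n])=L$. The sets in $\cA_L$ are \emph{qualified}.

\begin{de}[\cite{Yam,IY}]
An encoder of $S$ is a \emph{ramp SS scheme} for $\Gamma_L$ if every
$A\subseteq[n]$ satisfies
\begin{equation}\label{ramp}
H(S|V_A)=\frac{L-\ell(A)}{L}H(S).
\end{equation}
The scheme is \emph{strong} if every $A$ also satisfies
\begin{equation}\label{strong}
H(S_J|V_A)=H(S_J)\quad\text{for all $J\subseteq[L]$ with $|J|=L-\ell(A)$},
\end{equation}
and \emph{weak} otherwise. The \emph{coding rates} are $\rho_i=H(V_i)/H(S)$. \QED
\end{de}

A ramp SS scheme is PD if each $V_A$ determines $\ell(A)$ components of $S$ and is
independent of the tuple of the remaining ones. It is \emph{linear} if $S$ is a
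vector over a finite field and each share is a linear image of $S$ and an
independent uniform vector. The known conversions are as follows.

\begin{thm}[\cite{IY,EK,EKN}]\label{known}
A PD or linear ramp SS scheme whose secret components lie in a sufficiently large
field can be transformed into a strong ramp SS scheme with the same access
structure and coding rates. \QED
\end{thm}

These two classes have a common property that does not refer to any algebraic
structure.

\begin{de}
A ramp SS scheme is \emph{functionally decryptable} (FD) if for every $A$ there
is a function $t_A$ with $H(t_A(S)|V_A)=0$ and $I(S;V_A|t_A(S))=0$. \QED
\end{de}

\begin{rem}\label{fd}
The definition says that the distributions of $V_A$ under two secrets $s,s'$ are
equal if $t_A(s)=t_A(s')$, and have disjoint supports otherwise. Hence $t_B$ is a
function of $t_A$ for $B\subseteq A$. Moreover,
$H(t_A(S))=I(S;V_A)=\ell(A)\log q$.

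PD schemes are FD, with $t_A$ a coordinate projection. Linear schemes are FD,
with $t_A$ linear, because the distributions of $V_A$ are uniform on cosets of one
subspace. The coset argument also applies when the secret and the shares are
homomorphic images of a uniform element of any finite group. Ramp SS schemes with
deterministic encoders are FD as well. \QED
\end{rem}

The next distribution is used in both of the following sections. It is a variant
of the line and parabola example of Kaced and Romashchenko \cite{KR}.

\begin{ex}\label{parabola}
Choose $x,y\in\F_4$ and a polynomial $c\in\F_4[Z]$ of degree at most one,
independently and uniformly. Put
\[
a=(x,c(x)),\qquad b=(y,c(y)),\qquad d=c+(Z-x)(Z-y).
\]
Then $d$ is a uniform monic quadratic, independent of $(x,y)$, and it agrees with
$c$ at $x$ and $y$. In bits, each of $a,b,c,d$ has entropy $4$, and
\[
H(ac)=H(ad)=H(bc)=H(bd)=6,\qquad H(ab)=\tfrac{15}{2},\qquad H(cd)=\tfrac{29}{4}.
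\]
Indeed, $x\ne y$ has probability $3/4$, so $H(b|a)=2+\frac34\cdot2$. Given $c$,
knowing $d$ is the same as knowing the multiset $\{x,y\}$, so $H(d|c)=4-\frac34$.
Any three of the four variables determine $(x,y,c)$ and have entropy $8$. \QED
\end{ex}

We also need the following elementary scheme; see \cite{ISN}. Let $\cA$ be a
monotone family with $\emptyset\notin\cA$, and let $z\in\Z_\Lambda$. Independently
for each $A\in\cA$, give the members of $A$ uniformly random summands of $z$. Sets
in $\cA$ recover $z$, the shares of any other set have a distribution that does
not depend on $z$, and each share has length at most $2^n\log\Lambda$. We call
this \emph{sharing $z$ perfectly for $\cA$}.

\section{Strong Ramp Secret Sharing Schemes from Functionally Decryptable Schemes}
In this section, we extend the conversion of Theorem \ref{known} to all FD schemes.

\begin{thm}\label{main}
Suppose that $\Gamma_L$ has an FD ramp SS scheme with coding rates
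$\rho_1,\ldots,\rho_n$. Then, for every $\eps>0$, it has a strong ramp SS scheme,
over some finite secret alphabet, whose coding rates are at most
$\rho_1+\eps,\ldots,\rho_n+\eps$. If every $t_A(S)$ is uniform on its range, the
size of the new alphabet can be taken to be a power of $q$. \QED
\end{thm}

\begin{rem}
Both (\ref{ramp}) and (\ref{strong}) hold exactly in the new scheme. As in
\cite{IY}, the given encoder is used as a black box. Unlike Theorem \ref{known},
however, Theorem \ref{main} lengthens the secret and allows the loss $\eps$. We
make no claim about computational efficiency. \QED
\end{rem}

Let $\cP$ be the set of distinct partitions of the secret space induced by the
maps $t_A$, and let $P(A)$ be the partition induced by $t_A$. Write $P\preceq P'$
if $P'$ refines $P$, and put $r=|\cP|$. By Remark \ref{fd}, $P(A)$ is monotone in
$A$, the level $\ell(P(A))=\ell(A)$ is well defined, and $P\prec P'$ implies
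$\ell(P)<\ell(P')$. The least element is $\bot=P(\emptyset)$ and the greatest is
$\top=P([n])$. From now on, $\cP$ serves only as an ordered index set.

A \emph{system} on a finite set $\Omega$ is a family of maps $(t_P)_{P\in\cP}$ on
$\Omega$ such that $t_\bot$ is constant, $t_\top$ is injective, and $t_P$ is a
function of $t_{P'}$ whenever $P\preceq P'$. An encoder of $\omega\in\Omega$
\emph{realizes} the system if each $V_A$ determines $t_{P(A)}(\omega)$ and has a
distribution that depends only on $t_{P(A)}(\omega)$. Entropies of shares refer to
uniform $\omega$. The given FD scheme realizes a system on $[q]^L$. Finally, put
\[
\cB=\{(P,J): P\in\cP,\ J\subseteq[L],\ |J|=L-\ell(P)\},\qquad m=|\cB|.
\]

Our aim is a new system $(t'_P)$ and new components $S'_j$ such that $(t'_P,S'_J)$
is a bijection onto a product set for every $(P,J)\in\cB$. Lemma \ref{regular}
adjusts the cardinalities. Lemma \ref{thin} makes all these maps
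$\lambda$-to-one with $\lambda$ comparatively small, and Lemma \ref{spread} reduces
$\lambda$ to one. The first lemma bounds the cost of such changes.

\begin{lem}\label{lift}
Let an encoder with shares $V_i$ realize $(t_P)$ on $\Omega$. Let
$x=(x_1,\ldots,x_N):\Omega'\to\Omega^N$ and $z_P:\Omega'\to[\Lambda]$ be maps such
that the maps $t'_P=(t_P^N\circ x,z_P)$ form a system on $\Omega'$. Assume that
$x_\nu(\omega')$ is uniform on $\Omega$ when $(\nu,\omega')$ is uniform on
$[N]\times\Omega'$. Then $(t'_P)$ is realized by an encoder with
$H(V'_i)\le NH(V_i)+4^n\log\Lambda$. \QED
\end{lem}

\begin{proof}
Encode each $x_\nu(\omega')$ by the given encoder. For each $P\neq\bot$, share
$z_P(\omega')$ perfectly for $\{A:P\preceq P(A)\}$. Use independent randomness
throughout. Then $V'_A$ determines $t'_{P(A)}$. Its distribution depends only on
$t^N_{P(A)}\circ x$ and on the $z_P$ with $P\preceq P(A)$, and these are functions
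of $t'_{P(A)}$.

The average of the distributions of the $i$-th share in the $N$ runs is the
distribution of $V_i$. By subadditivity and concavity of entropy, these runs
contribute at most $NH(V_i)$. There are at most $2^n$ perfect sharings, and each
contributes at most $2^n\log\Lambda$.
\end{proof}

The next lemma uses type classes, as in \cite{CY}, and Olson's theorem \cite{Ols}:
if $\mu_1,\ldots,\mu_h$ are powers of one prime, then every sequence of more than
$\sum_i(\mu_i-1)$ elements of $\bigoplus_i\Z_{\mu_i}$ has a nonempty subsequence
with sum zero.

\begin{lem}\label{regular}
For arbitrarily large $k$, there are an integer $Q\ge q^k$ and a system on a set
of size $Q^L$ whose $P$-th map takes $Q^{\ell(P)}$ values equally often. This
system is realized by an encoder with $H(V'_i)\le kH(V_i)+O(\log k)$. \QED
\end{lem}

\begin{proof}
Let $k$ be a multiple of $q^L$. The word ``bounded'' will mean bounded
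independently of $k$. Let $\Omega_0$ consist of the sequences of $k$ secrets in
which all secrets occur equally often. The image $t_P^k(\Omega_0)$ is a type
class, so its size $n_P$ satisfies
\[
(k+1)^{-q^L}q^{k\ell(P)}\le n_P\le q^{k\ell(P)}.
\]
By symmetry under permutations of positions, all fibers of $t_P^k$ on $\Omega_0$
have the same size $f_P=|\Omega_0|/n_P$.

\emph{Divisible fibers.} Let $\mu_P$ be the least of $1,2,4,\ldots$ that is at
least $f_P/(2r)$. Then $\mu_P\le f_P$ and $\mu_P-1<f_P/r$, so
$\sum_Pn_P(\mu_P-1)<|\Omega_0|$. Map $x\in\Omega_0$ to the element of
$\bigoplus_P(\Z_{\mu_P})^{n_P}$ whose $P$-th part is the unit vector indexed by
$t_P^k(x)$. Olson's theorem gives a nonempty $\Omega_1\subseteq\Omega_0$ on which
each fiber of each $t_P^k$ has size $\eta\mu_P$, where $\eta\le2r$ is a positive
integer depending on the fiber.

\emph{Equal fibers.} Starting from the system $(t_P^k)$ on $\Omega_1$, process the
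elements $P\ne\bot,\top$ in order of nondecreasing level. We maintain that every
fiber of the $P'$-th map has a size that is a bounded multiple of $\mu_{P'}$, for
all $P'$. To process $P$, let $\eta(\omega)\mu_P$ be the size of the current
$P$-fiber through $\omega$, and let $R$ be the least common multiple of the
$\eta(\omega)$. Thus $R$ is bounded. Replace each point $\omega$ by the points
$(\omega,u)$, $u\in\Z_R$. Append $u$ to the $\top$-th map, and append
$u\bmod\eta(\omega)$ to the $P'$-th map whenever $P\preceq P'\ne\top$.

The result is a system. If $P\preceq P'\neq\top$, then $\eta$ is constant on each
old $P'$-fiber, and the fiber size is multiplied by the integer $R/\eta$. In
particular, all $P$-fibers now have size $R\mu_P$. If $P\not\preceq P'$, every
$P'$-fiber size is multiplied by $R$. The latter case covers all previously
processed elements, so their fibers remain equal.

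At the end we have a system on a set $\Omega_2$ in which each map has fibers of
equal size. Here $|\Omega_2|=\eta_0\mu_\bot$ with $\eta_0$ bounded, and the number
$n'_P$ of $P$-fibers is within a bounded factor of $n_P$.

\emph{Exact powers.} For $P\prec P'$, the ratio $n'_{P'}/n'_P$ is an integer that
divides $|\Omega_2|$. So its odd part divides $\eta_0$. For a suitable constant
$C\ge0$, the ratio is at most $(k^Cq^k)^{\ell(P')-\ell(P)}$. Let $Q$ be $\eta_0$ times
the least power of two that is at least $k^Cq^k$. Then $n'_{P'}/n'_P$ divides
$Q^{\ell(P')-\ell(P)}$. Consequently, the numbers $g_P=Q^{\ell(P)}/n'_P$ are
integers, $g_\bot=1$, $g_P$ divides $g_{P'}$ for $P\preceq P'$, and
$g_\top\le k^{O(1)}$.

On $\Omega_2\times\Z_{g_\top}$, append the last coordinate modulo $g_P$ to the
$P$-th map. This is the required system. Each of its points lies over a sequence
in $\Omega_0$, and the appended data take at most $k^{O(1)}$ values. Hence Lemma
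\ref{lift} applies with $N=k$.
\end{proof}

\begin{lem}\label{thin}
Let $y_\beta:W\to Y_\beta$, $\beta\in\cB$, be surjections of finite sets, each
exactly $\lambda_0$-to-one. For $\tau\ge0$, put $N=m^\tau$ and
$\lambda_\tau=\lambda_0^{(m-1)^\tau}$. Then there is a set $W_\tau\subseteq W^N$ that
every $y_\beta^N$ maps exactly $\lambda_\tau$-to-one onto $Y_\beta^N$. \QED
\end{lem}

\begin{proof}
Take $W_0=W$. Given $W_\tau$, choose for each $\beta$ a map
$e_\beta:W_\tau\to\Z_{\lambda_\tau}$ that is bijective on every fiber of
$y_\beta^N$. Define
\[
W_{\tau+1}=\Big\{(w_\beta)_{\beta\in\cB}\in W_\tau^{\,m}:\
\sum_{\beta\in\cB}e_\beta(w_\beta)=0\Big\}.
\]
Fix $\gamma\in\cB$, and prescribe the value of $y_\gamma^N$ on each of the $m$
entries. Each $w_\beta$ with $\beta\ne\gamma$ can be chosen in $\lambda_\tau$ ways.
The equation then fixes $e_\gamma(w_\gamma)$, which leaves exactly one $w_\gamma$.
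Thus there are $\lambda_\tau^{m-1}$ preimages.
\end{proof}

The idea of the last lemma comes from the block spreading method of Wilson and
Blanchard \cite{Wil,Blan}, which lowers the index of a design to one by attaching
vectors to its points. We need a version that respects the order of $\cP$ and has
size polynomial in $\lambda$.

\begin{lem}\label{spread}
Put $D=rL+1$. Let $\lambda>1$ be an integer whose maximal prime power divisors all
exceed $m^2D$. Then there are a finite set $U$, maps
\[
\kappa_j:U\to[\lambda^{mr}]\quad(j\in[L]),\qquad
z_P:U\to[\lambda^{mr\ell(P)}]\quad(P\in\cP),
\]
and subsets $U_e\subseteq U$ of size $\lambda^{mrL-1}$, indexed by
$e\in[\lambda]^{\cB}$, with the following properties.
\begin{itemize}
\item[(a)] If $P\preceq P'$, then $z_P$ is a function of $z_{P'}$.
\item[(b)] Let $\beta=(P,J)\in\cB$, and let $(e,u)$ range over the pairs with
$u\in U_e$. Then $(z_P(u),\kappa_J(u))$ determines $e_\beta$, and
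$(z_P(u),\kappa_J(u),e)$ determines $u$. \QED
\end{itemize}
\end{lem}

\begin{proof}
The direct product of such structures for $\lambda'$ and $\lambda''$ is one for
$\lambda'\lambda''$. So we may assume that $\lambda$ is a prime power, and we
identify $[\lambda]$ with $\F=\F_\lambda$.

First we choose distinct sets $I_P\subseteq[D]$, increasing in $P$, with
$|I_P|=r\ell(P)$. Reserve one index for each element of $\cP$ other than $\bot$.
Let $I_P$ consist of the indices reserved for the elements $\preceq P$, completed
to size $r\ell(P)$ by the smallest unreserved indices. Fewer than $r$ indices are
reserved, and $\ell$ is strictly increasing. Hence the number of unreserved indices
needed increases with $P$, and it lies between $0$ and $rL-(r-1)$. The reserved
indices distinguish the sets.

For $r\times D$ matrices $K_1,\ldots,K_L$ over $\F$ and $\beta=(P,J)\in\cB$, define
\[
\pi_\beta:\F^D\to\F^{D-1},\qquad \pi_\beta(v)=\big(v_{I_P},(K_jv)_{j\in J}\big).
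\]
We want each $\pi_\beta$ to have rank $D-1$, and each pair
$(\pi_\beta,\pi_\gamma)$ with $\beta\ne\gamma$ to have rank $D$. Each single
requirement can be met as follows.
\begin{itemize}
\item For $\pi_\beta$ alone, let the rows of the $K_j$, $j\in J$, be distinct unit
vectors with indices outside $I_P$.
\item If $\gamma=(P',J)$ with $P'\neq P$, then $|I_{P'}|=|I_P|$, so there is an
index $i\in I_{P'}\setminus I_P$. Make the same choice, leaving out the index $i$.
\item If $\gamma=(P',J')$ with $J'\ne J$, we may assume by symmetry that there is
$j\in J'\setminus J$. Give $\pi_\beta$ rank $D-1$ as above, and use the missing unit
vector as a row of $K_j$.
\end{itemize}
Thus each of the at most $m^2$ requirements follows from the nonvanishing of a
minor that is a nonzero polynomial, of degree at most $D$, in the matrix entries.
Since $\lambda>m^2D$, the product of these minors is nonzero at some point. Fix
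such matrices.

The kernels of the $\pi_\beta$ are now distinct lines $\F v_\beta$. Choose linear
forms $\varphi,\psi$ on $\F^D$ such that all $\varphi(v_\beta)$ and all
$\varphi(v_\beta)\psi(v_\gamma)-\varphi(v_\gamma)\psi(v_\beta)$, $\beta\ne\gamma$,
are nonzero. This is possible because, taking each unordered pair once, the
product of these expressions is a nonzero polynomial of degree $m^2<\lambda$. The
numbers $\theta_\beta=\psi(v_\beta)/\varphi(v_\beta)$ are distinct, and so
$\varphi$ and $\psi$ are linearly independent. Moreover, $\pi_\beta(v)$ determines
$\psi(v)-\theta_\beta\varphi(v)$, and $(\pi_\beta(v),\varphi(v))$ determines $v$.

Let $U=(\F^D)^m$. For $u=(u_0,\ldots,u_{m-1})\in U$, put
$\kappa_j(u)=(K_ju_i)_i$ and $z_P(u)=((u_i)_{I_P})_i$. Then (a) holds. Let $E_e(Z)$
be the polynomial of degree less than $m$ with $E_e(\theta_\beta)=e_\beta$ for all
$\beta$, and define
\[
\Phi_u(Z)=\sum_i\varphi(u_i)Z^i,\qquad \Psi_u(Z)=\sum_i\psi(u_i)Z^i,\qquad
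U_e=\{u:\Psi_u-Z\Phi_u=E_e\}.
\]
In $U_e$, the polynomial $\Phi_u$ is arbitrary of degree at most $m-2$, and it
determines $\Psi_u$. Hence $|U_e|=\lambda^{m-1}\lambda^{m(D-2)}=\lambda^{mrL-1}$.

For $u\in U_e$, the value $(z_P(u),\kappa_J(u))$ gives every $\pi_\beta(u_i)$, and
therefore the polynomial
\[
\Psi_u-\theta_\beta\Phi_u=E_e+(Z-\theta_\beta)\Phi_u .
\]
Its value at $\theta_\beta$ is $e_\beta$. If $e$ is also known, we obtain $\Phi_u$,
hence every $\varphi(u_i)$, and hence $u$. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
If only the levels $0$ and $L$ occur, the given scheme is already strong. So
assume otherwise, in which case $m\ge3$. Apply Lemma \ref{regular} with $k$ so large
that each rate increases by at most $\eps/2$, and rename $Q$ as $q$. We then have an
encoder that realizes a system $(t_P)$ on a set $\Omega$ of size $q^L$, where $t_P$
takes $q^{\ell(P)}$ values equally often. If every $t_A(S)$ is uniform, this holds
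from the start and we omit the step.

Let $W=\Omega\times[q]^L$. For $\beta=(P,J)\in\cB$, the map
$y_\beta(x,s)=(t_P(x),s_J)$ is $q^L$-to-one onto a set of size $q^L$. Lemma
\ref{thin} gives $W_\tau$, with
\[
N=m^\tau,\qquad \lambda=q^{L(m-1)^\tau},\qquad |W_\tau|=\lambda q^{NL}.
\]
Write its elements as $w=(x,s)$, where $x\in\Omega^N$ and $s_1,\ldots,s_L\in[q]^N$.
Choose maps $e_\beta:W_\tau\to[\lambda]$ that are bijective on each fiber of
$y_\beta^N$, and put $e(w)=(e_\beta(w))_\beta$. Since $m\ge3$, Lemma \ref{spread}
applies to $\lambda$ for all large $\tau$. Define
\[
\Omega'=\{(w,u):w\in W_\tau,\ u\in U_{e(w)}\},\qquad
S'_j=(s_j,\kappa_j(u)),\qquad t'_P=(t_P^N(x),z_P(u)).
\]
Put $Q=q^N\lambda^{mr}$, which is a power of $q$. Then $|\Omega'|=Q^L$, each $S'_j$
lies in a set of size $Q$, and $t'_P$ lies in a set of size $Q^{\ell(P)}$.

We claim that $(t'_P,S'_J)$ is injective on $\Omega'$ for every
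$\beta=(P,J)\in\cB$. Its value contains $y_\beta^N(w)$, and by Lemma
\ref{spread}(b) it determines $e_\beta(w)$. These two determine $w$, and hence
$e(w)$. Lemma \ref{spread}(b) then gives $u$. This proves the claim. By counting,
$(t'_P,S'_J)$ is a bijection onto the product of the sets just described.

The case $\beta=(\bot,[L])$ shows that $S'=(S'_1,\ldots,S'_L)$ identifies $\Omega'$
with $[Q]^L$. We take $S'$ as the new secret. The case $\beta=(\top,\emptyset)$
shows that $t'_\top$ is injective and that $x$ is uniform on $\Omega^N$. Together
with Lemma \ref{spread}(a), this shows that $(t'_P)$ is a system to which Lemma
\ref{lift} applies, with $\Lambda=\lambda^{mrL}$. Let $V'_i$ be the resulting shares.

Fix $A$, and put $P=P(A)$. Since $t'_P$ is uniform,
$I(S';V'_A)=H(t'_P)=\ell(A)\log Q$, which is (\ref{ramp}). For $|J|=L-\ell(A)$, the
bijection shows that $S'_J$ is independent of $t'_P$. The distribution of $V'_A$
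depends on $S'$ only through $t'_P$, so (\ref{strong}) follows. Finally,
$H(S')\ge NL\log q$, and hence
\[
\frac{H(V'_i)}{H(S')}\le\frac{H(V_i)}{L\log q}
+4^n\,mrL\Big(1-\frac1m\Big)^{\tau}.
\]
The last term is less than $\eps/2$ for large $\tau$.
\end{proof}

Theorem \ref{main} reaches rates that cannot be obtained from Theorem \ref{known}.

\begin{ex}\label{better}
In Example \ref{parabola}, take $(x,y,c)$ as the secret and $a,b,c,d$ as the shares
$V_1,\ldots,V_4$. Four independent copies form a deterministic, and hence FD, ramp
SS scheme with $q=2$ and $L=32$. Single shares have level $16$, $\ell(12)=30$,
$\ell(34)=29$, the other pairs have level $24$, and all triples are qualified. All
rates are $1/2$. By Theorem \ref{main}, this access structure has strong schemes
with all rates at most $1/2+\eps$.

Now consider any PD or linear scheme for it. Measure entropy in units of $\log q$,
and put $\delta=\max_iH(V_i)-16$. Let $g(A)$ be the joint entropy of the variables
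$t_{\{i\}}(S)$, $i\in A$. Then $g(i)=16$ and
\[
g(A)\le\ell(A)\le H(V_A)\le g(A)+|A|\delta .
\]
The maps $t_{\{i\}}$ are coordinate projections or linear maps, so $g$ is
proportional to the rank function of a family of subspaces. It therefore satisfies
Ingleton's inequality \cite{Ing},
\[
g(3)+g(4)+g(12)+g(134)+g(234)\le g(34)+g(13)+g(14)+g(23)+g(24).
\]
This gives $126-8\delta\le125$. Hence every PD or linear scheme, strong or weak, has
a rate of at least $129/256$. \QED
\end{ex}

\section{Strong Security for Arbitrary Ramp Secret Sharing Schemes}
We now drop every assumption on the given scheme. Condition (\ref{strong}) can still
be achieved exactly, if intermediate sets may learn slightly less than (\ref{ramp})
prescribes.

\begin{thm}\label{all}
Suppose that $\Gamma_L$ has a ramp SS scheme with coding rates
$\rho_1,\ldots,\rho_n$, and let $\eps>0$. Then there is an encoder of a uniform
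secret $S'=(S'_1,\ldots,S'_L)$, over an alphabet whose size is a power of $q$, with
the following properties. Its coding rates are at most $\rho_i+\eps$, every
qualified set determines $S'$, and every $A$ satisfies (\ref{strong}) and
\begin{equation}\label{relaxed}
\frac{L-\ell(A)}{L}\le\frac{H(S'|V'_A)}{H(S')}\le\frac{L-\ell(A)}{L}+\eps .
\end{equation}
\QED
\end{thm}

\begin{proof}[Proof of Theorem \ref{all}]
We use a probabilistic form of Lemma \ref{thin}. Let $k\to\infty$ and put $Q=q^k$.
Choose types of length $k$ that converge to the distribution of
$(S,V_1,\ldots,V_n)$ and have the same support. Let $\cT$ be the type class, and
write a uniform element of it as $(X,Y)=(X,Y_1,\ldots,Y_n)$. Then $Y_i$ takes
$2^{k(H(V_i)+o(1))}$ values, with entropy in bits. Given any value of $Y_A$, the
variable $X$ is uniform on a set of size $Q^{L-\ell(A)+o(1)}$. If $A$ is qualified,
this set is a single point.

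In this proof, $\cB$ is the set of pairs $(A,J)$ with $|J|=L-\ell(A)$, and
$m=|\cB|\ge2$. Fix $\tau\ge0$, and put $N=m^\tau$ and $\alpha=L(m-1)^\tau$. We claim
that for large $k$ there are jointly distributed $(X,Y)\in\cT^N$ and
$S'\in([Q]^N)^L$ such that:
\begin{itemize}
\item[(a)] for all $(A,J)\in\cB$, the variable $S'_J$ is uniform and independent of
$Y_A$;
\item[(b)] for all $(A,J)\in\cB$, given any value of $(Y_A,S'_J)$, each value of
$W=(X,S')$ has probability at most $Q^{-\alpha+o(1)}$;
\item[(c)] each value of $X$ occurs with at most $Q^{\alpha+o(1)}$ values of $S'$.
\end{itemize}
All $o(1)$ terms are uniform over the values concerned. For $\tau=0$, take $(X,Y)$
and $S'$ independent and uniform. Assume now that the claim holds for $\tau$.

\emph{Lists of labels.} Choose $B=Q^{\alpha+o(1)}$ such that the probabilities in (b)
are at most $1/B$, and put $M=\lfloor B/k^2\rfloor$. We assign a set
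$G(w)\subseteq\Z_M$ to each $w$ in the support of $W$ so that:
\begin{itemize}
\item[(i)] $1\le|G(w)|\le6k^2$;
\item[(ii)] for all $x$ and $u$, at most $Q^{o(1)}$ points $(x,s)$ of the support have
$u\in G(x,s)$;
\item[(iii)] $\mu\{w:G(w)\subseteq F\}\le|F|/M$ for every $F\subseteq\Z_M$ and every
conditional distribution $\mu$ of $W$ that appears in (b).
\end{itemize}
To do so, put each element of $\Z_M$ into each $G(w)$ independently with
probability $k^2/M$. We use the Chernoff bounds for a sum $\xi$ of independent
$[0,1]$-valued variables: $\Pr(\xi\ge t)\le2^{-t}$ for $t\ge6\,\mathrm{E}\xi$, and
$\Pr(\xi\le\frac23\mathrm{E}\xi)\le e^{-\mathrm{E}\xi/18}$.

There are $2^{O(k)}$ counts in (i) and (ii). Their means are $k^2$ and, by (c), at
most $Q^{o(1)}$, respectively. Each count exceeds the larger of $k^2$ and six times
its mean with probability at most $2^{-k^2}$, and each $G(w)$ is empty with
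probability at most $e^{-k^2}$. So (i) and (ii) hold with probability tending to one.

In (iii), the case $F=\Z_M$ is trivial and the case $F=\emptyset$ follows from (i).
For the other cases, put $\xi=B\mu\{w:G(w)\subseteq F\}$ and let $1\le h\le M/2$.
If $|F|=h$, then $\mathrm{E}\xi\le Be^{-k^2/2}\le Bh/(6M)$, so the failure
probability is at most $2^{-k^2h}$. If $|F|=M-h$, then $B-\xi$ is a sum of the same
kind, with mean at least $B(1-e^{-k^2h/M})\ge3Bh/(2M)$. So the failure probability
is at most $e^{-k^2h/12}$. There are $2^{O(kh)}$ pairs $(\mu,F)$ for each $h$. A
union bound shows that the required sets exist.

By (iii) and the weighted form of Hall's theorem, each $\mu$ has a coupling with a
uniform label in $\Z_M$ under which the label always belongs to $G(w)$.

\emph{Conditioning.} Take $m$ independent copies of $(X,Y,S')$, indexed by $\cB$. In
the copy $\beta=(A,J)$, draw a label $U_\beta\in G(W)$ by the coupling for the
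conditional distribution of $W$ given that copy's value of $(Y_A,S'_J)$. Then
$U_\beta$ is uniform, even given this value and all the other copies with their
labels. Therefore, for each $(A,J)\in\cB$, the event
\[
\mathcal{E}=\Big\{\sum_{\beta\in\cB}U_\beta=0\Big\}
\]
has probability exactly $1/M$ given the values of $(Y_A,S'_J)$ in all $m$ copies.

Concatenate the copies and condition on $\mathcal{E}$. The conditioning does not
change the distribution of any $(Y_A,S'_J)$, so (a) holds. The probabilities in (b)
are now at most $MB^{-m}=Q^{-(m-1)\alpha+o(1)}$. For (c), fix $X$. By (i), there are
at most $Q^{(m-1)\alpha+o(1)}$ choices of the secrets and labels in $m-1$ of the
copies. They determine the last label, and (ii) leaves at most $Q^{o(1)}$ choices of
the last secret. This proves the claim for $\tau+1$.

\emph{The encoder.} By (a) with $A=\emptyset$, the secret $S'$ is uniform. Given $S'$,
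draw $(X,Y)$ from its conditional distribution, and put $Y_i$ into the $i$-th share.
In addition, share perfectly for $\cA_L$ the position of $S'$ in a fixed list of the
secrets that occur with $X$.

A qualified set recovers $X$ and the position, and hence $S'$. For any other set, the
additional shares are independent of $(X,Y,S')$. Thus (a) gives (\ref{strong}), which
implies the lower bound in (\ref{relaxed}). By (c),
\[
H(S'|V'_A)\le H(X|Y_A)+H(S'|X)\le\big(N(L-\ell(A))+\alpha+o(1)\big)\log Q .
\]
Here $H(S')=NL\log Q$ and $\alpha/(NL)=(1-1/m)^\tau$. Similarly, the $i$-th rate is at
most $\rho_i+2^n(1-1/m)^\tau+o(1)$. It remains to take $\tau$ large and then $k$ large.
\end{proof}

Finally, we show that (\ref{relaxed}) cannot be replaced by (\ref{ramp}).
Equivalently, the FD assumption cannot be deleted from Theorem \ref{main}.

\begin{thm}\label{gap}
Let $n=4$ and $L=32$, and let $\Gamma_{32}$ be given by the following levels.
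\[
\begin{array}{c|cccccccc}
A&\emptyset&1&2&3&12&13&23&123\\ \hline
\ell(A)&0&2&8&8&8&8&13&16\\
\ell(A\cup\{4\})&8&16&24&16&24&24&29&32
\end{array}
\]
Then $\Gamma_{32}$ has a ramp SS scheme with all coding rates equal to $1/2$. Every
strong ramp SS scheme for $\Gamma_{32}$, over any finite alphabets, satisfies
$\rho_2+\rho_4\ge33/32$. In particular, its largest rate is at least $33/64$. \QED
\end{thm}

We need the following inequality. The case $K=1$ is due to Zhang and Yeung
\cite{ZY}, and the proof is theirs with the constant carried along. Related
inequalities under pointwise assumptions appear in \cite{KRV}.

\begin{lem}\label{zy}
Let $a,b,c,d$ be any random variables with $I(a;b|c)=0$ whose distribution satisfies
$p(a,b)\le Kp(a)p(b)$ everywhere. Then
$I(c;d)\le I(c;d|a)+I(c;d|b)+\log K$. \QED
\end{lem}

\begin{proof}
Define
\[
\tilde p=\frac{p(a,c,d)\,p(b,c,d)}{p(c,d)},\qquad
\hat p=\frac{p(a,c)\,p(b,c)\,p(a,d)\,p(b,d)}{p(a)\,p(b)\,p(c)\,p(d)},
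\]
with the value zero where a denominator vanishes. Then $\tilde p$ is a distribution
with the same $(a,c,d)$- and $(b,c,d)$-marginals as $p$. Since $I(a;b|c)=0$, we have
$\sum_cp(a,c)p(b,c)/p(c)=p(a,b)$. Hence
$\sum\hat p\le K\sum_{a,b,d}p(a,d)p(b,d)/p(d)=K$. By Jensen's inequality,
$\sum\tilde p\log(\hat p/\tilde p)\le\log K$. Expanding the logarithm shows that the
left-hand side is $I(c;d)-I(c;d|a)-I(c;d|b)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gap}]
Take $a,b,c,d$ from Example \ref{parabola}, and an independent uniform polynomial
$R\in\F_4[Z]$ of degree at most one. Put
\[
S=(a,R),\qquad V_1=b,\quad V_2=c,\quad V_3=d,\quad V_4=c+R .
\]
The secret is uniform with $8$ bits, and each share has $4$ bits. The share $V_4$ is
independent of $(a,b,c,d)$. Given $V_4$, knowing $S$ is the same as knowing $(a,c)$.
Hence, in bits, every $A\subseteq\{1,2,3\}$ satisfies
\[
I(S;V_A)=I(a;V_A),\qquad I(S;V_AV_4)=8-H(ac|V_A).
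\]
By the entropies in Example \ref{parabola}, these values are one quarter of the
entries of the table. Four independent copies therefore form a ramp SS scheme for
$\Gamma_{32}$ with $q=2$ and all rates $1/2$.

Now take any strong scheme for $\Gamma_{32}$. Use logarithms to the base $q$, so that
$I(S;V_A)=\ell(A)$. Since $\ell(12)=\ell(2)$, we have $I(S;V_1|V_2)=0$. Since
$\ell(1)=2$, condition (\ref{strong}) with $|J|=30$ gives
\[
p(s|v_1)\le p(s_J|v_1)=q^{-30}=q^2p(s).
\]
This is the only place where (\ref{strong}) is used. Lemma \ref{zy}, applied to
$S,V_1,V_2,V_3$, yields
\begin{equation}\label{lower}
I(V_2;V_3|V_1)\ge I(V_2;V_3)-I(V_2;V_3|S)-2=\ell(2)+\ell(3)-\ell(23)-2=1 .
\end{equation}
On the other hand, $I(V_2;V_3|V_1)\le I(V_2;V_4|V_1)+I(V_2;V_3|V_1V_4)$. The first
term satisfies
\[
I(V_2;V_4|V_1)\le H(V_4)-H(V_4|V_1V_2)\le H(V_4)-I(S;V_4|V_1V_2)=H(V_4)-16 .
\]
For the second term, note that
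\[
I(V_2;V_3|V_1V_4)-I(V_2;V_3|V_1V_4S)=\ell(124)+\ell(134)-\ell(14)-\ell(1234)=0 .
\]
It follows that
\[
I(V_2;V_3|V_1V_4)\le H(V_2|V_4S)\le H(V_2)-I(S;V_2|V_4)=H(V_2)-16 .
\]
Together with (\ref{lower}), these bounds give $H(V_2)+H(V_4)\ge33$, while $H(S)=32$.
\end{proof}

\begin{rem}
It was observed in \cite{IY} that a matrix suitable for PD schemes may fail on other
weak schemes. Theorem \ref{gap} shows that for some weak schemes no transformation
of any kind preserves the rates, even asymptotically. By Theorem \ref{all}, the loss
comes from requiring (\ref{ramp}) and (\ref{strong}) to hold exactly at the same
time. We do not know whether $\eps$ can be taken to be zero in Theorem \ref{main}.
\QED
\end{rem}

\begin{thebibliography}{99}
\bibitem{Sha} A. Shamir, ``How to share a secret,'' \emph{Comm. ACM}, vol. 22,
pp. 612--613, 1979.
\bibitem{Bla} G. R. Blakley, ``Safeguarding cryptographic keys,'' \emph{AFIPS Conf.
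Proc.}, vol. 48, pp. 313--317, 1979.
\bibitem{BM} G. R. Blakley and C. Meadows, ``Security of ramp schemes,''
\emph{CRYPTO '84}, pp. 242--268, 1985.
\bibitem{Yam} H. Yamamoto, ``Secret sharing system using $(k,L,n)$ threshold
scheme,'' \emph{Electronics and Communications in Japan, Part I}, vol. 69, no. 9,
pp. 46--54, 1986.
\bibitem{KOSOT} K. Kurosawa, K. Okada, K. Sakano, W. Ogata, and S. Tsujii,
``Nonperfect secret sharing schemes and matroids,'' \emph{EUROCRYPT '93},
pp. 126--141.
\bibitem{IY} M. Iwamoto and H. Yamamoto, ``Strongly secure ramp secret sharing
schemes for general access structures,'' arXiv:cs/0506065, 2005.
\bibitem{EK} R. Eriguchi and N. Kunihiro, ``Strong security of linear ramp secret
sharing schemes with general access structures,'' \emph{Inform. Process. Lett.},
2020.
\bibitem{EKN} R. Eriguchi, N. Kunihiro, and K. Nuida, ``Linear algebraic approach to
strongly secure ramp secret sharing for general access structures with application
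to symmetric PIR,'' \emph{IEICE Trans. Fundamentals}, 2023,
doi:10.1587/transfun.2022CIP0001.
\bibitem{KYO} D. Kobayashi, H. Yamamoto, and T. Ogawa, ``Secure multiplex coding to
attain the channel capacity in wiretap channels,'' arXiv:cs/0509047, 2005.
\bibitem{HM} M. Hayashi and R. Matsumoto, ``Secure multiplex coding with dependent
and non-uniform multiple messages,'' arXiv:1202.1332, 2012.
\bibitem{Kap} S. Kapre, ``Duality can increase the complexity of perfect secret
sharing,'' preprint 2612.42440, December 2026.
\bibitem{Peng} X. Peng, ``Perfect secret sharing at the almost-entropic optimum,''
Hexagon 2612.02757v1, December 2026 (cited from \cite{Kap}).
\bibitem{KR} T. Kaced and A. Romashchenko, ``Conditional information inequalities
for entropic and almost entropic points,'' \emph{IEEE Trans. Inform. Theory},
vol. 59, 2013; arXiv:1207.5742.
\bibitem{ISN} M. Ito, A. Saito, and T. Nishizeki, ``Secret sharing scheme realizing
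general access structure,'' \emph{IEEE Globecom}, pp. 99--102, 1987.
\bibitem{CY} T. H. Chan and R. W. Yeung, ``On a relation between information
inequalities and group theory,'' \emph{IEEE Trans. Inform. Theory}, vol. 48,
pp. 1992--1995, 2002.
\bibitem{Ols} J. E. Olson, ``A combinatorial problem on finite Abelian groups, I,''
\emph{J. Number Theory}, vol. 1, pp. 8--10, 1969.
\bibitem{Wil} R. M. Wilson, ``Constructions and uses of pairwise balanced designs,''
\emph{Math. Centre Tracts}, vol. 55, pp. 18--41, 1974.
\bibitem{Blan} J. L. Blanchard, ``A construction for orthogonal arrays with strength
$t\ge3$,'' \emph{Discrete Math.}, vol. 137, pp. 35--44, 1995.
\bibitem{Ing} A. W. Ingleton, ``Representation of matroids,'' in \emph{Combinatorial
Mathematics and its Applications}, Academic Press, pp. 149--167, 1971.
\bibitem{ZY} Z. Zhang and R. W. Yeung, ``A non-Shannon-type conditional inequality of
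information quantities,'' \emph{IEEE Trans. Inform. Theory}, vol. 43,
pp. 1982--1986, 1997.
\bibitem{KRV} T. Kaced, A. Romashchenko, and N. Vereshchagin, ``Conditional
information inequalities and combinatorial applications,'' arXiv:1501.04867, 2015.
\end{thebibliography}

\end{document}
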